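# Linear Speedup in the Exponent: Minimax Rates of Decentralized Stochastic Approximation under a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents seeks the root of the average of their local operators, each observed along a Markov chain. Known finite-time bounds recover the $1/k$ rate of independent data, but only after the chains have mixed in total variation. We determine the minimax rate when the chains are stationary and are only assumed to have a spectral gap. Suppose that the mean operator is strongly monotone with modulus $\alpha$, that the sampled operators expand distances at rate at most $\ell$, and that each task is shared by at least $n$ agents with independent chains. Then the best dimension-free exponent of the mean-square error is
$$\min\Big\{1,\frac{n\alpha}{\alpha+\ell}\Big\}.$$
Markovian data can therefore be polynomially worse than independent data, and collaboration multiplies the exponent of convergence. The upper bound is attained by a new relay method whose control variates retrace the past iterates in reverse. The lower bound holds for all randomized query algorithms, in polynomial dimension.

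## 1 INTRODUCTION

Stochastic approximation (SA) solves an equation from noisy evaluations of its left-hand side. In the decentralized version, $N$ agents occupy the vertices of a connected graph. Agent $i$ observes a Markov chain $\{X_i^k\}$ on a space $\mathcal X_i$ with stationary law $\mu_i$, and can evaluate an operator $F_i(X_i^k,\cdot)$ on $\mathbb R^d$. The agents want $\theta^*$ with
$$\bar F(\theta^*)=0,\qquad \bar F=\frac1N\sum_{i=1}^N\bar F_i,\qquad \bar F_i(\theta)=\mathbb E_{\mu_i}F_i(X_i,\theta).\tag{1}$$

Zeng, Doan and Romberg [1] analyzed the decentralized SA (DCSA) iteration
$$\theta_i^{k+1}=\sum_jW(i,j)\theta_j^k+\epsilon_kF_i(X_i^k,\theta_i^k).\tag{2}$$
They require monotonicity only of $-\bar F$. The sampled operators need only be Lipschitz, and may push the iterates away from $\theta^*$. Their conclusion is that Markovian data give the $1/k$ rate of independent data, up to logarithms.

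That result measures its two averaging mechanisms differently. The network enters through the spectral gap of $W$. The data enter through the total-variation mixing time $\tau$, and the bound starts only when $k>\tau$. For a reversible chain with spectral gap $\gamma$, averages of a fixed function become accurate on the time scale $1/\gamma$. The mixing time can be larger by a factor of order $\log|\mathcal X_i|$, the number of bits in a state, and on general spaces it can be infinite.

We ask whether Markovian data are still as good as independent data when they too are measured by their spectral gap, and what a network contributes if they are not. The answer depends on how many agents share a *task*, meaning that they have the same mean operator $\bar F_i$. It is attained by Algorithm 1, in which independent teams take turns driving the iterate.

> **Algorithm 1: Reflected Relay**
>
> **Input:** maps $T_i(x,\theta)=\theta+\epsilon F_i(x,\theta)$ and integers $q,S,b$.
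>
> **Initialization:** Split every task into $q$ groups whose sizes differ by at most one. Team $j$ is the union of the $j$-th groups. Give agent $i$ the weight $w_i=(\text{size of its task})/(N\cdot\text{size of its group})$. Set $\theta_{1,0}=0$.
>
> **For** $j=1,\dots,q$ and $t=0,\dots,S-1$:
>
> 1. Let $I$ be the next $b$ time slots, and write $\hat T_l(\theta)=\frac1b\sum_{s\in I}\sum_{i\in\text{team }l}w_iT_i(X_i^s,\theta)$.
> 2. Add the local contributions along a breadth-first spanning tree and broadcast
> $$\theta_{j,t+1}=\hat T_j(\theta_{j,t})+(\hat T_{j-1}-\hat T_j)(\theta_{j-1,S-t}).\tag{3}$$
>
> The second term is omitted when $j=1$. Stage $j+1$ starts from $\theta_{j+1,0}=\theta_{j,S}$.
>
> **Output:** $\hat\theta=\theta_{q,S}$.

### 1.1 Main Contribution

Let $\alpha$ be the monotonicity modulus, $\ell$ the one-sided Lipschitz constant of the sampled operators, and $n$ the size of the smallest task. We show that Algorithm 1 has mean-square error
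$$\tilde O\Big((N\gamma k)^{-\min\{1,\,n\alpha/(\alpha+\ell)\}}\Big),$$
with no dependence on the dimension, the state spaces or the mixing time. We also show that no algorithm has a larger exponent for all Lipschitz constants. This has three consequences.

- **A spectral gap does not give the rate of independent data.** If all tasks differ, the optimal exponent is $\alpha/(\alpha+\ell)<1$ for every $N$. We prove that DCSA attains it with a suitable constant step size.
- **Collaboration multiplies the exponent.** If $\ell=9\alpha$, one agent needs about $\varepsilon^{-10}$ samples to reach mean-square error $\varepsilon$. Two agents on the same task need about $\varepsilon^{-5}$, and ten need about $\varepsilon^{-1}$.
- **There is a critical number of agents.** The $1/k$ rate is guaranteed without any mixing-time assumption exactly when $n\ge1+\ell/\alpha$.

For fixed-point problems with a common contractive mean, the upper and lower bounds match up to logarithms for every fixed choice of the parameters.

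### 1.2 Related Work

Finite-time analyses of Markovian SA usually condition on the iterate one mixing time earlier [1, 2]. Khodadadian et al. [3] obtain a linear speedup in the number of agents for federated SA, and Zhu, Mitra and Heath [4] do so for heterogeneous nonlinear operators without bias. In these results the number of agents divides the leading constant, and the guarantees depend on total-variation mixing. The same is true of the mixing dependence in recent work such as [5]. The lower bounds of [6, 7] use chains whose mixing and relaxation times are comparable, so they do not separate the two.

Two special cases are known to be benign. When every sampled loss is strongly convex, Even [8] gives a bound involving only the noise at $\theta^*$, which a spectral gap controls. For linear operators, the matrix expander Chernoff bound [9] controls the empirical operator at a cost of $\log d$. Neither covers the nonlinear, possibly expansive operators of [1].

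Several of our tools are borrowed. Comparison with a noiseless trajectory is the ODE method [10]. The correction in (3) is a control variate as in [4, 11, 12]; the reflected choice of its anchor appears to be new. Overfitting caused by reused data is studied for full-batch methods in [13]. Our lower bound hides a chain of directions by a random embedding, following [14, 15, 16]. It also uses the exact recovery argument of sparse approximation [17] and restricted isometries [18].

## 2 FINITE-TIME ANALYSIS

### 2.1 Technical Assumptions and Notation

**Assumption 1.** The chains are stationary and independent across agents. Their kernels satisfy $\|P_ig\|_{L^2(\mu_i)}\le(1-\gamma)\|g\|_{L^2(\mu_i)}$ for all mean-zero $g$, where $\gamma\in(0,1]$.

This replaces the mixing assumption of [1], which allows arbitrary initial states and dependent agents. If the joint initial law has a bounded density with respect to the stationary law, our upper bounds are multiplied by that bound.

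**Assumption 2.** There are $B>0$ and $0<\ell\le L$ such that, for all $i$ and $x$, we have $\|F_i(x,0)\|\le B$, the map $F_i(x,\cdot)$ is $L$-Lipschitz, and
$$\langle F_i(x,\theta)-F_i(x,\theta'),\theta-\theta'\rangle\le\ell\|\theta-\theta'\|^2\qquad\forall\theta,\theta'.$$

**Assumption 3.** Problem (1) has a solution $\theta^*$, and $\langle\bar F(\theta),\theta-\theta^*\rangle\le-\alpha\|\theta-\theta^*\|^2$ for some $\alpha>0$ and all $\theta$.

**Assumption 4.** The agents are partitioned into known tasks, and agents in the same task have the same $\bar F_i$. The smallest task has $n$ agents.

One may always take $\ell=L$ and $n=1$, so Assumptions 2–4 cover all the operators of [1]. That paper sums the operators where we average them, which rescales $\alpha$ by $N$. The assumptions imply $\alpha\le L$ and $\|\theta^*\|\le B/\alpha$.

**Notation.** In one time slot, every agent receives one sample and can send one vector to each neighbor. The graph has diameter $\Delta$. We write $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$ and
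$$m=N\gamma k,\qquad h=\frac{\alpha}{\alpha+\ell},\qquad h_0=h_0(r,\Lambda)=\frac{\log(1/r)}{\log(\Lambda/r)}\quad(0<r<1<\Lambda).$$

A *$Q$-query algorithm* sees all states $X_i^t$ with $t<k$, and evaluates $F_i(X_i^t,\theta)$ for at most $Q$ adaptively chosen triples $(i,t,\theta)$. It may randomize and revisit old samples. Its communication, memory and computation are unrestricted. Both (2) and Algorithm 1 use at most $2Nk$ queries.

### 2.2 Main Results

**Theorem 1 (upper bound).** Under Assumptions 1–4 there is $C=C(\alpha,\ell,L)$ with the following property. If $m\ge C$ and $k\ge C(\Delta+1)\log^2m$, then Algorithm 1, with the parameters of Section 4.2, stops within $k$ slots and
$$\mathbb E\|\hat\theta-\theta^*\|^2\le CB^2(\log m)^C\,m^{-\min\{1,nh\}}.$$

**Theorem 2 (lower bound).** Fix $\alpha,\ell,B,N$ and the partition into tasks.

1. For every $h'>h$ there are constants $L$ and $C$ with the following property. For all $\gamma\le1/2$, $k\ge C/\gamma$ and $Q\ge3$, there is $d\le(\gamma k)^C\log Q$ such that every $Q$-query algorithm has
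$$\mathbb E\|\hat\theta-\theta^*\|^2\ge C^{-1}(\gamma k)^{-\min\{1,nh'\}}$$
on some instance in $\mathbb R^d$ satisfying Assumptions 1–4. In this instance the chains are finite and reversible, and $-\bar F$ is globally strongly monotone.
2. If $n=N$ and $\ell=L\ge\alpha$ is prescribed, the same conclusion holds with $h'=8\alpha/L$.

Part 1 shows that $\min\{1,nh\}$ is the largest exponent valid for all $L$. Part 2 shows that under the Lipschitz condition alone, the single-task exponent is $\Theta(\min\{1,N\alpha/L\})$.

The hard instance depends on $k$, as it must, since for a fixed finite ergodic chain the $1/k$ rate eventually takes over. Its states have $O(\gamma k)$ bits and its mixing time is $O(k)$. The slow rate thus persists for a constant fraction of the mixing time.

For contractions, no limit in $L$ is needed.

**Theorem 3 (contractions).** Fix the graph and $0<r<1<\Lambda$. Under Assumption 1, suppose that the agents query $\Lambda$-Lipschitz maps $T_i(x,\cdot)$ with $\|T_i(x,0)\|\le1$, whose common mean is an $r$-contraction. There is $C$ such that, for $\gamma\le1/2$, $\gamma k\ge C$ and every finite $Q\ge2Nk$, the minimax mean-square error for the fixed point, over all dimensions, is within a factor $(\log\gamma k)^C$ of
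$$(\gamma k)^{-\min\{1,Nh_0\}}.$$

Finally, DCSA has the optimal exponent in the multi-task case $n=1$.

**Theorem 4 (DCSA).** Let Assumptions 1–3 hold, and let $W$ be doubly stochastic with second singular value $\sigma_2<1$. Run (2) from $\theta_i^0=0$ with the constant step size $\epsilon=\frac{\log m}{2(\alpha+\ell)k}$. There is $C=C(\alpha,\ell,L)$ such that, if $m\ge C$ and $(1-\sigma_2)k\ge\sqrt m$, then
$$\frac1N\sum_i\mathbb E\|\theta_i^k-\theta^*\|^2\le CB^2(\log m)^4\,m^{-h}.$$

### 2.3 Main Technical Challenges

**No fresh samples.** A spectral gap makes a block average accurate, to some $\delta\approx m^{-1/2}$, at points that are independent of the chain. The iterate is not such a point, and waiting less than a mixing time need not make it one. We therefore compare the iterate with a shadow trajectory that is independent of the active team. The shadow approaches $\theta^*$ like $r^t$, while the iterate can leave the shadow like $\delta\Lambda^t$. These meet at $\delta^{h_0}$.

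**Reflected anchors.** A new team can start a new shadow. To gain the full factor $\delta^{h_0}$ again, its noise must shrink in proportion to the current error. This calls for a control variate whose anchor is close to the iterate, with the value at the anchor supplied by the previous team. But that team has overfitted its last iterates and evaluates them poorly.

Moving the anchor backward in time resolves the conflict. Relative to the error at the hand-over, the anchor $\theta_{j-1,S-t}$ has evaluation error $\Lambda^{-t}$ and injects noise $\delta r^{-t}$. When $r\Lambda\ge1$, these are at most $r^t$ and $\delta\Lambda^t$, the sizes of the two terms already present.

**An instance that resists $n$ agents.** Independent trajectories can filter each other's noise, so the hard instance needs noise that is tied to all of them. We label noise directions by sets of states. A sample amplifies a direction if it is near a state in the label, and otherwise it joins the label. With $n$ trajectories, only about $(\gamma k)^n$ labels are available for averaging. This is where the factor $n$ in the exponent comes from.

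### 2.4 Time-Varying & Directed Communication Graphs

Algorithm 1 uses the network only to compute one sum per step. Suppose that the graphs are directed and time-varying, and that flooding always finishes within $\Delta$ slots. The agents can then forward their labelled contributions, and Theorem 1 holds with messages of at most $N$ vectors. Theorem 2 already allows free communication.

## 3 APPLICATIONS

### 3.1 Decentralized Markov Chain Gradient Descent

Take $F_i(x,\cdot)=-\nabla f_i(x,\cdot)$. Assumption 2 holds if the sampled losses are $L$-smooth and $\ell$-weakly convex, with gradients bounded at the origin. Assumption 3 is the restricted secant inequality for the average objective. With $\lceil1+\ell/\alpha\rceil$ agents per task, Theorem 1 gives error $\tilde O(1/(N\gamma k))$. Our hard operators are not gradient fields, so we claim no lower bound for this subclass.

### 3.2 Decentralized Q Learning

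Consider bounded rewards $R_i$, features with $\|\phi\|\le1$, a discount factor $\rho<1$, and fixed behavior policies. For $x=(s,a,s')$, let
$$F_i(x,\theta)=\phi(s,a)\Big(R_i(s,a)+\rho\max_{a'}\phi(s',a')^\top\theta-\phi(s,a)^\top\theta\Big).$$
Put $v=\theta-\theta'$ and $z=\phi(s,a)^\top v$. The inner product in Assumption 2 is at most $|z|\|v\|-z^2\le\|v\|^2/4$, so we can take $\ell=1/4$ and $L=2$.

If the state chains satisfy Assumption 1, the correlations of the transitions at lag $j\ge1$ are at most $(1-\gamma)^{j-1}$. Lemma 1 below then holds with $2\gamma/3$ in place of $\gamma$, and this is the only use of the gap in the upper bounds. So under Assumption 3, $\lceil1+1/(4\alpha)\rceil$ agents per task achieve $\tilde O(1/(N\gamma k))$, whatever the numbers of states and features.

## 4 Proof of Main Theorems

### 4.1 Preliminaries

The following lemmas are proved in the appendix. We write $\bar T=\frac1N\sum_i\mathbb E_{\mu_i}T_i(X_i,\cdot)$.

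**Lemma 1.** Let Assumption 1 hold, let $I$ consist of $b$ consecutive times, and let $g_i^s:\mathcal X_i\to\mathbb R^d$ be deterministic maps bounded in norm by $v$. For any weights $w_i$,
$$\Big\|\frac1b\sum_{s\in I}\sum_iw_i\big(g_i^s(X_i^s)-\mathbb E_{\mu_i}g_i^s\big)\Big\|_2^2\le\frac{2v^2}{\gamma b}\sum_iw_i^2.$$

**Lemma 2.** Under Assumptions 2 and 3, the maps $T_i(x,\theta)=\theta+\epsilon F_i(x,\theta)$ satisfy
$$T_i(x,\cdot)\text{ is }\Lambda\text{-Lipschitz},\qquad\|\bar T(\theta)-\theta^*\|\le r\|\theta-\theta^*\|\quad\forall\theta,\tag{4}$$
with $\Lambda=e^{\ell\epsilon+L^2\epsilon^2/2}$ and $r=e^{-\alpha\epsilon+L^2\epsilon^2/2}$.

**Lemma 3 (relay).** Let Assumption 1 hold. Let $T_i$ be maps that have equal means within each task and satisfy (4) with $0<r<1<\Lambda$. Suppose that $\|\theta^*\|\le\beta$ and $\|T_i(x,\theta^*)-\theta^*\|\le\beta$ for all $i,x$. Let $q\le n$, and assume that $q=1$ or $r\Lambda\ge1$. Put
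$$\kappa=\max\Big\{\log\frac\Lambda r,\;q\log\frac1r\Big\},\quad b=\Big\lfloor\frac{\kappa k}{q\log m}\Big\rfloor,\quad\delta=\sqrt{\frac{4q}{N\gamma b}},\quad S=\Big\lfloor\frac{\log(1/\delta)}\kappa\Big\rfloor.$$
If $2\Delta<b\le k$ and $S\ge1$, then Algorithm 1 stops within $k$ slots and
$$\|\hat\theta-\theta^*\|_2\le2\beta\,(8\Lambda S^2/r^2)^q\,\delta^{\min\{1,qh_0\}}.$$

**Lemma 4 (hard contraction).** Fix $0<r<1<\Lambda$ and $n\ge1$. There is $C$ such that, for all $\gamma\le1/2$, $k\ge C/\gamma$ and $Q\ge3$, there are $d\le(\gamma k)^C\log Q$ and a finite reversible chain with the gap property of Assumption 1 for which the following holds. For every $Q$-query algorithm using $n$ independent stationary trajectories, there is a map $T$ on $\mathcal X\times\mathbb R^d$ such that

- every $T(x,\cdot)$ is $\Lambda$-Lipschitz and $\|T(x,0)\|\le3$;
- the mean $\bar T$ is an $r$-contraction, and its fixed point $\theta^*$ satisfies
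$$\mathbb E\|\hat\theta-\theta^*\|^2\ge C^{-1}(\gamma k\log\gamma k)^{-nh_0}.$$

### 4.2 Proof of Theorem 1

Take $q=\min\{n,\lceil1/h\rceil\}$, so that $\min\{1,qh\}=\min\{1,nh\}$. If $q\ge2$ and $\ell<\alpha$, replace $\ell$ by $\alpha$. This keeps $q=2$ and the exponent equal to $1$.

Set $\epsilon=\alpha/(L^2\log m)$, take $r,\Lambda$ from Lemma 2, and take $b,S$ from Lemma 3. Then $r\Lambda\ge1$ whenever $q\ge2$, and
$$h_0=h\Big(1-\frac1{2\log m}\Big).$$
For $\log m\ge2$ we have $\epsilon\|F_i(x,\theta^*)\|\le\epsilon B(1+L/\alpha)\le B/\alpha$, so we may take $\beta=B/\alpha$.

With constants depending only on $\alpha,\ell,L$,
$$\kappa=\Theta(1/\log m),\quad b=\Theta(k/\log^2m),\quad\delta^2=\Theta(m^{-1}\log^2m),\quad S=\Theta(\log^2m).$$
For $C$ large, the conditions of Lemma 3 hold, and it gives
$$\mathbb E\|\hat\theta-\theta^*\|^2\le CB^2(\log m)^{8q+2}\,m^{-\min\{1,qh_0\}}.$$
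The claim follows because $m^{-\min\{1,qh_0\}}\le\sqrt e\,m^{-\min\{1,qh\}}$. ∎

### 4.3 Proof of Theorem 2

**The case $nh'\ge1$.** We use the standard two-point argument. Let $d=1$ and $F_i(x,\theta)=Bx-\alpha\theta$, where $x\in\{\pm1\}$. At each time, with probability $\gamma$, each agent's state is redrawn from a law with mean $\mu$ or $-\mu$. The sign is common to all agents, and $\mu^2=1/(12m)$.

Even if the redraw times are revealed, the two hypotheses have Kullback–Leibler divergence at most $3\mu^2N(1+\gamma k)\le1/2$. Their total-variation distance is therefore at most $1/2$. The roots are $\pm B\mu/\alpha$, so under one hypothesis the error is at least $B^2\mu^2/(4\alpha^2)$.

**Part 1, with $nh'<1$.** For $a>\alpha$, put $r=1-\alpha/a$ and $\Lambda=1+\ell/a$. Since $h_0\to h$ as $a\to\infty$, we can fix $a$ with $h_0<h'$.

For $T$ as in Lemma 4, let $G(x,\theta)=a(T(x,\theta)-\theta)$. This map is $(2a+\ell)$-Lipschitz and has one-sided constant $\ell$. Its negated mean is $\alpha$-strongly monotone. Give the agents of the smallest task the operator
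$$F_i(x,\theta)=\ell\theta+\frac Nn\big(G(x,\theta)-\ell\theta\big).$$
Give every other agent a one-state chain and the operator $\ell\theta$.

All these operators have one-sided constant $\ell$ and Lipschitz constant at most $L=\ell+2N(a+\ell)/n$, and $\bar F=\bar G$. The rescaling $F_i\mapsto cF_i(x,\theta/c)$ with $c=Bn/(3aN)$ preserves these constants and enforces $\|F_i(x,0)\|\le B$. A query to any $F_i$ can be answered with at most one query to $T$. Lemma 4 therefore applies, and $h_0<h'$ absorbs its logarithm.

**Part 2, with $nh'<1$.** Here $L>8\alpha$. Take $a=L/4$, $r=1-4\alpha/L$, $\Lambda=3$ and $F_i=G$, rescaled as above. Then $G$ is $L$-Lipschitz and $h_0<\log(1/r)\le8\alpha/L$. Apply Lemma 4. ∎

### 4.4 Proof of Theorem 3

The lower bound follows from Lemma 4 after rescaling by $1/3$, together with the two-point argument for $T_i(x,\theta)=x$.

For the upper bound, use Lemma 3 with $q=N$ and $\beta=(\Lambda+2)/(1-r)$. If $N\ge2$ and $r\Lambda<1$, first increase $\Lambda$ to $1/r$, which leaves the exponent equal to $1$. Now $\kappa$ is constant, $S=\Theta(\log m)$ and $\delta^2=\Theta(m^{-1}\log m)$, which gives the claim. ∎

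### 4.5 Proof of Theorem 4

Let $g=1-\sigma_2$ and $\zeta=Bm^{-1/2}\log m$. The hypotheses give $B\epsilon/g\le C\zeta$ and $\epsilon^2k/g\le C$. For large $m$ they also give $\epsilon L\le g/2$ and $r<1$, where $r,\Lambda$ are as in Lemma 2.

Define the deterministic sequence $y^0=0$, $y^{t+1}=\bar T(y^t)$. Then $\|y^t-\theta^*\|\le r^tB/\alpha$, and $\|F_i(x,y^t)\|\le B_1:=B(1+2L/\alpha)$. With $\bar\theta^t=\frac1N\sum_i\theta_i^t$, put
$$\xi^t=\frac\epsilon N\sum_{s<t}\sum_i\big(F_i(X_i^s,y^s)-\bar F_i(y^s)\big),\qquad e^t=\bar\theta^t-y^t-\xi^t,$$
and let $c^t=(\frac1N\sum_i\|\theta_i^t-\bar\theta^t\|^2)^{1/2}$ be the consensus error. Lemma 1 gives $\|\xi^t\|_2\le C\zeta$ for $t\le k$.

Averaging (2) yields
$$e^{t+1}=e^t+\frac\epsilon N\sum_i\big(F_i(X_i^t,\theta_i^t)-F_i(X_i^t,y^t)\big).$$
Replace $\theta_i^t$ by $y^t+e^t$ and use (4) to obtain the first inequality below. The second follows from $\|W-\mathbf 1\mathbf 1^\top/N\|=\sigma_2$ and $\epsilon L\le g/2$.
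$$\begin{aligned}\|e^{t+1}\|&\le\Lambda\|e^t\|+\epsilon L(\|\xi^t\|+c^t),\\ c^{t+1}&\le(1-g/2)c^t+\epsilon\big(B_1+L\|e^t\|+L\|\xi^t\|\big).\end{aligned}\tag{5}$$

Hence $V^t=\|e^t\|_2+(2\epsilon L/g)\|c^t\|_2$ satisfies $V^0=0$ and
$$V^{t+1}\le(\Lambda+2\epsilon^2L^2/g)V^t+C\epsilon\zeta.$$
Since $e^{\ell\epsilon k}=m^{(1-h)/2}$, for $t\le k$ we get
$$\|e^t\|_2\le V^t\le C\epsilon k\,\zeta\,e^{\ell\epsilon k}\le CBm^{-h/2}\log^2m.$$
The second line of (5) now gives the same bound for $\|c^k\|_2$. Finally, $\|y^k-\theta^*\|\le CBe^{-\alpha\epsilon k}=CBm^{-h/2}$. Adding the bounds on $c^k$, $e^k$, $\xi^k$ and $y^k-\theta^*$ proves the theorem. ∎

## 5 CONCLUSION

When Markovian data are described by their spectral gap, the optimal exponent of decentralized SA is $\min\{1,n\alpha/(\alpha+\ell)\}$. Each additional agent on a task adds the same amount to this exponent, until the rate of independent data is restored. Several questions remain open: the optimal logarithmic factors, the exact exponent for a prescribed finite $L$, whether the lower bound extends beyond query access, and whether (2) itself can benefit from shared tasks.

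## A Proof of Technical Lemmas

### A.1 Proof of Lemmas 1 and 2

For Lemma 1, expand the square. Terms from different agents vanish by independence. For one agent, Assumption 1 and Cauchy–Schwarz bound the expected inner product at lag $j$ by $(1-\gamma)^{|j|}v^2$. Finally, $\sum_{j\in\mathbb Z}(1-\gamma)^{|j|}\le2/\gamma$.

For Lemma 2, expanding the squared norms gives the factors $1+2\ell\epsilon+L^2\epsilon^2$ and $1-2\alpha\epsilon+L^2\epsilon^2$. Now use $1+z\le e^z$. ∎

### A.2 Proof of Lemma 3

Since $b\le k$, we have $\delta\ge m^{-1/2}$, and so $S\le\log m/(2\kappa)$. The running time is at most $qS(b+2\Delta)\le2qSb\le k$. The definition of $S$ also gives
$$\delta\le(r/\Lambda)^S,\qquad\delta\le r^{qS}\le r^{-q}\delta^{\min\{1,qh_0\}}.\tag{6}$$

**Block averages.** Within a team, the weights sum to one and are at most $2q/N$, and the weighted mean operator is $\bar T$. Let $\hat T$ be a block average of one team, and let $y,y'$ be jointly independent of that team's chains. Conditioning on $y,y'$ and applying Lemma 1 gives
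$$\|(\hat T-\bar T)(y)\|_2\le\delta\big(\beta+\Lambda\|y-\theta^*\|_2\big),\tag{7}$$
$$\|(\hat T-\bar T)(y)-(\hat T-\bar T)(y')\|_2\le\delta\Lambda\|y-y'\|_2.\tag{8}$$

**Shadows.** Replace $\hat T_j$ by $\bar T$ in (3). That is, set $y_{j,0}=\theta_{j,0}$ and
$$y_{j,t+1}=\bar T(y_{j,t})+(\hat T_{j-1}-\bar T)(\theta_{j-1,S-t}),\tag{9}$$
omitting the last term when $j=1$. Then $\theta_{j,t}$ depends only on the chains of teams $1,\dots,j$, and $y_{j,t}$ only on those of teams $1,\dots,j-1$.

Write $Y_{j,t}=\|y_{j,t}-\theta^*\|_2$, $D_{j,t}=\|\theta_{j,t}-y_{j,t}\|_2$ and $\Gamma=8\Lambda S^2/r$. We prove by induction on $j$ that, for $0\le t\le S$,
$$Y_{j,t}\le c_jr^t,\qquad D_{j,t}\le c_j\delta\Lambda^t,\qquad\text{where }c_j=\beta\Gamma^jr^{(j-1)S}.\tag{10}$$

For $j=1$, (4) gives $Y_{1,t}\le\beta r^t$. By (7), $D_{1,t+1}\le\Lambda D_{1,t}+2\Lambda\beta\delta$. Hence $D_{1,t}\le2S\beta\delta\Lambda^t$, and (10) holds.

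Now let $j\ge2$, so that $r\Lambda\ge1$, and put $c=c_{j-1}r^S$. The induction hypothesis and (6) give
$$Y_{j-1,S-t}\le cr^{-t}\le c\Lambda^t,\qquad D_{j-1,S-t}\le c\Lambda^{-t}\le cr^t.\tag{11}$$
In particular $Y_{j,0}\le2c$.

**Error of the shadow.** The map $\hat T_{j-1}-\bar T$ is $2\Lambda$-Lipschitz, and $y_{j-1,S-t}$ is independent of team $j-1$. By (7), the last term of (9) has $L^2$ norm at most
$$2\Lambda D_{j-1,S-t}+\delta\beta+\delta\Lambda Y_{j-1,S-t}\le4\Lambda cr^t.$$
Here we used (11), the bound $\delta\beta\le\beta r^{qS}\le cr^t$, and $\delta\le(r/\Lambda)^S\le r^{2t}$. Thus $Y_{j,t+1}\le rY_{j,t}+4\Lambda cr^t$, which gives
$$Y_{j,t}\le(6\Lambda S/r)\,cr^t.\tag{12}$$

**Distance to the shadow.** Let $\vartheta=\theta_{j-1,S-t}$. Subtracting (9) from (3) gives
$$\theta_{j,t+1}-y_{j,t+1}=\hat T_j(\theta_{j,t})-\hat T_j(y_{j,t})+(\hat T_j-\bar T)(y_{j,t})-(\hat T_j-\bar T)(\vartheta).$$
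The pair $(y_{j,t},\vartheta)$ is independent of team $j$. By (11) and (12), $\|y_{j,t}-\vartheta\|_2\le(8\Lambda S/r)c\Lambda^t$. So (8) yields
$$D_{j,t+1}\le\Lambda D_{j,t}+(8\Lambda S/r)\,c\,\delta\Lambda^{t+1}.$$
As $D_{j,0}=0$, we obtain $D_{j,t}\le\Gamma c\,\delta\Lambda^t$. Since $c_j=\Gamma c$, this and (12) prove (10).

Finally, $\|\hat\theta-\theta^*\|_2\le Y_{q,S}+D_{q,S}\le2\beta\Gamma^qr^{qS}$, and (6) completes the proof. ∎

### A.3 Proof of Lemma 4

We use three published facts.

- **(F1)** For every sufficiently large number of vertices, there is a $16$-regular multigraph whose random-walk matrix has all nontrivial eigenvalues in $[-1/2,1/2]$ [19].
- **(F2)** Let $J\in\mathbb R^{d\times p}$ have independent $N(0,1/d)$ entries, let $2\le K\le p$, and put $\nu=1+1/K$. Suppose $d\ge C_0K^2s\log p$, where $C_0$ is universal. With probability at least $15/16$, the inequalities $\nu^{-1}\|v\|\le\|Jv\|\le\nu\|v\|$ hold for all $v$ with at most $2s$ nonzero coordinates and for one further prescribed vector [18].
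- **(F3)** A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant [20].

Constants may depend on $r,\Lambda,n$, and $\gamma k$ is taken large. Put
$$\lambda=\Lambda/r,\qquad R=\lceil16n\gamma k\rceil,\qquad H=(R+n)^n.$$
Let $K$ be the least positive integer with $\lambda^{2(K-1)}\ge HK^n$. Then $K=\Theta(\log\gamma k)$, so we may assume $K\ge4\lambda^2$. Set
$$s=K(H+1),\qquad\varrho=r\nu^{-3},\qquad\omega=\varrho^{K-1},\qquad\eta=(1-r)^3\omega^2/400.$$
Minimality of $K$ gives $\lambda^{2K}\le\lambda^4HK^n$. Since $r=\lambda^{-h_0}$,
$$\omega^2\ge e^{-6}r^{2K}\ge e^{-6}r^4(HK^n)^{-h_0}\ge c\,(\gamma k\log\gamma k)^{-nh_0}.\tag{13}$$

**Step 1: the chain.** Take a graph from (F1) on a set $\mathcal X$ of $34^R$ vertices. With probability $2\gamma$ the chain takes a random-walk step, and otherwise it stays put. It is reversible, has the uniform stationary law, and satisfies the gap condition.

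Call two states *near* if their graph distance is at most $R$, and *far* otherwise. A *label* is a nonempty set $A\subset\mathcal X$ with $|A|\le n$. For a fixed label, a uniform state is near some element of it with probability at most $n17^R/34^R\le1/K$.

**Step 2: a linear model.** Let $\mathbb R^p$ have the orthonormal basis $\{u_j,e_{j,A}\}$, where $1\le j\le K$ and $A$ ranges over labels. Then $\log p=O(\gamma k)$. Define a linear map $M_x$ that vanishes on level $K$, and for $j<K$ satisfies $M_xu_j=u_{j+1}$ and
$$M_xe_{j,A}=\begin{cases}\lambda e_{j+1,A}&\text{if $x$ is near some element of }A,\\ \lambda K^{-1/2}e_{j+1,A\cup\{x\}}&\text{if $x$ is far from all of $A$ and }|A|<n,\\ 0&\text{otherwise.}\end{cases}$$

Each basis vector is sent to a multiple of one basis vector. The vector $e_{j+1,A}$ has at most two preimages, namely $e_{j,A}$ under the first rule and $e_{j,A\setminus\{x\}}$ under the second. Therefore
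$$\|M_x\|\le\lambda\sqrt\nu,\qquad\mathbb E_x\|M_xv\|^2\le\|v\|^2.\tag{14}$$
The first bound is Cauchy–Schwarz. For the second, the inequality $(a+b)^2\le2a^2+2b^2$ shows that each squared $e$-coordinate of $v$ receives expected weight at most $2\lambda^2(1/K+1/K)\le1$.

Define
$$z_{j,A}=u_j+w_{j,A}e_{j,A},\qquad w_{j,A}=\lambda^{j-1}K^{-(|A|-1)/2}.$$
Under the first rule $M_xz_{j,A}=z_{j+1,A}$, and under the second $M_xz_{j,A}=z_{j+1,A\cup\{x\}}$. Let $\mathcal Z$ consist of all $u_j$ and all $z_{j,A}$. It has $p$ elements, each of norm at most $2\lambda^K$.

**Step 3: the operator.** Let $\bar e=\mathbb E_xe_{1,\{x\}}$, and suppose that $J$ satisfies the conclusion of (F2) with prescribed vector $\bar e$. By (F3) there are $\nu$-Lipschitz maps $\mathsf E:\mathbb R^p\to\mathbb R^d$ and $\mathsf D:\mathbb R^d\to\mathbb R^p$ such that $\mathsf E(v)=Jv$ and $\mathsf D(Jv)=v$ for all $s$-sparse $v$.

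Let $\Pi$ denote Euclidean projection, and let $\mathcal B$ be the centered ball of radius $\beta=2/(1-r)$. Define
$$\mathcal S=\{y:|\langle y,Jz\rangle|\le\eta\ \ \forall z\in\mathcal Z\},\qquad\Psi=(I-\Pi_{\mathcal S})\circ\Pi_{\mathcal B}.$$
Both sets are closed, convex and contain $0$. So $\Psi$ is $1$-Lipschitz and $\Psi(0)=0$. The hard operator is
$$T(x,\theta)=Jz_{1,\{x\}}+\varrho\,\mathsf E\big(M_x\mathsf D(\Psi\theta)\big).$$
By (14), $T(x,\cdot)$ has Lipschitz constant at most $\varrho\nu^{5/2}\lambda\le\Lambda$, and $\bar T$ has Lipschitz constant at most $\varrho\nu^2\le r$. Also $\|T(x,0)\|\le\nu\sqrt2\le3$.

**Step 4: the fixed point.** Let $v^\circ=\sum_{j=1}^K\varrho^{j-1}u_j$ and $\theta^\circ=Jv^\circ\in\mathcal B$. Put $y^\circ=\Pi_{\mathcal S}\theta^\circ$. Because $0\in\mathcal S$,
$$\|y^\circ\|^2\le\langle y^\circ,\theta^\circ\rangle\le\frac\eta{1-r}.$$
Thus $\|\Psi\theta^\circ-\theta^\circ\|\le(1-r)\omega/20$. Moreover, $\varrho M_xv^\circ=v^\circ-u_1$ for every $x$. By (13), $\|J\bar e\|\le2\cdot34^{-R/2}\le(1-r)\omega/20$. Therefore $\|\bar T(\theta^\circ)-\theta^\circ\|\le(1-r)\omega/10$, and contraction gives
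$$\|\theta^*-\theta^\circ\|\le\omega/10.\tag{15}$$

**Step 5: the reachable subspace.** The $n$ trajectories make at most $2n\gamma k$ moves in expectation. With probability at least $7/8$ they make at most $R$ moves in total. Fix such trajectories. They visit at most $R+n$ states, and the states on any one trajectory are pairwise near.

Call a nonempty set *reachable* if its elements are visited and pairwise far. Such a set contains at most one state from each trajectory, so it is a label. There are at most $H$ reachable labels. Let
$$\mathcal Z_0=\{z_{j,A}:1\le j\le K,\ A\text{ reachable}\},\qquad U=\operatorname{span}\mathcal Z_0.$$
Every vector of $U$ is $s$-sparse.

If a visited state $x$ is far from all of a reachable $A$, then $A\cup\{x\}$ is reachable, and so $|A|<n$. The third rule for $M_x$ is therefore never used on such pairs. Hence
$$z_{1,\{x\}}\in U\quad\text{and}\quad M_xU\subset U\qquad\text{for every visited }x.\tag{16}$$

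With sums taken over reachable labels, put $\chi_j=(1+\sum_Aw_{j,A}^{-2})^{-1}$. The vector $\chi_j(u_j-\sum_Aw_{j,A}^{-1}e_{j,A})$ is orthogonal to $U$ and differs from $u_j$ by an element of $U$. It follows that
$$\Pi_Uu_j=\sum_A\chi_jw_{j,A}^{-2}z_{j,A},\qquad\sum_A\chi_jw_{j,A}^{-2}=1-\chi_j,\qquad\|u_j-\Pi_Uu_j\|^2=\chi_j.\tag{17}$$
Since $\sum_Aw_{j,A}^{-2}\le HK^n\lambda^{-2(j-1)}$, we have
$$\chi_j\ge\frac1{2HK^n}\quad\text{for all }j,\qquad\chi_K\ge\frac12.\tag{18}$$

**Step 6: simulating the queries.** Now draw $J$ at random, independently of the trajectories and of the algorithm's randomness. Define $\mathcal S_0$ and $\Psi_0$ as in Step 3, with $\mathcal Z_0$ in place of $\mathcal Z$. The set $\mathcal S_0$ is invariant under translation by $(JU)^\perp$, so $\Psi_0$ takes values in $JU$. For $d\ge s$, the map $J$ is almost surely injective on $U$. For visited $x$, define
$$T_0(x,\theta)=Jz_{1,\{x\}}+\varrho JM_x(J|_U)^{-1}\Psi_0\theta.$$
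By (16), $T_0$ depends on $J$ only through $J|_U$.

Run the algorithm with answers from $T_0$, and call its output $\hat\theta_0$. Condition on the trajectories, the algorithm's randomness and $J|_U$. All queries and $\hat\theta_0$ are then fixed, while $J|_{U^\perp}$ keeps its Gaussian law.

For a query point $\theta$, let $y=\Pi_{\mathcal S_0}\Pi_{\mathcal B}\theta$, so that $\|y\|\le\beta$. Call the query *valid* if $y\in\mathcal S$. Since $\mathcal S\subset\mathcal S_0$, validity implies $\Psi\theta=\Psi_0\theta$. If $J$ also satisfies (F2), then (16) and sparsity give $T(x,\theta)=T_0(x,\theta)$.

Let $z\in\mathcal Z\setminus\mathcal Z_0$ lie on level $j$, and write $z^\perp=z-\Pi_Uz$. Then $\Pi_Uz=\Pi_Uu_j$, so (17) and $y\in\mathcal S_0$ give
$$|\langle y,Jz\rangle|\le(1-\chi_j)\eta+|\langle y,Jz^\perp\rangle|.$$
The last inner product is a centered Gaussian with variance at most $4\beta^2\lambda^{2K}/d$. By (18) and a union bound, the probability that some query is invalid is at most
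$$2Qp\,\exp\Big(-\frac{d\,\eta^2}{32\beta^2\lambda^{2K}H^2K^{2n}}\Big).\tag{19}$$

The quantities $H$, $K$, $\lambda^K$, $1/\eta$ and $\log p$ are polynomially bounded in $\gamma k$. We can therefore choose $d\le(\gamma k)^C\log Q$ so that (19) is at most $1/16$, (F2) applies, and $d\ge\max\{s,128\}$.

**Step 7: the error.** Let $v^\perp=v^\circ-\Pi_Uv^\circ$. The space $U$ is a direct sum over levels, so (17) and (18) give $\|v^\perp\|^2\ge\omega^2/2$.

Under the conditioning of Step 6, $\hat\theta_0-\theta^\circ$ is a fixed vector minus $Jv^\perp\sim N(0,\|v^\perp\|^2I/d)$. Among balls of a given radius, the centered one has the largest Gaussian measure. So, for a standard Gaussian vector $Z$ in $\mathbb R^d$, Chebyshev's inequality gives
$$\mathbb P\big(\|\hat\theta_0-\theta^\circ\|\le\omega/2\big)\le\mathbb P\big(\|Z\|^2\le d/2\big)\le8/d\le1/16.$$

With probability at least $1-\frac18-\frac3{16}>\frac12$, the following all hold:

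- the trajectories make at most $R$ moves;
- $J$ satisfies (F2);
- every simulated query is valid;
- $\|\hat\theta_0-\theta^\circ\|>\omega/2$.

By Fubini's theorem, some fixed $J$ satisfying (F2) makes these events hold together with probability at least $1/2$. Build $T$ from this $J$. On these events, induction over the queries shows that the true run coincides with the simulated one. By (15), we then have $\|\hat\theta-\theta^*\|\ge2\omega/5$. Hence $\mathbb E\|\hat\theta-\theta^*\|^2\ge2\omega^2/25$, and (13) completes the proof. ∎
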